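\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=2.3cm]{geometry}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\setS}{\mathcal S}
\newcommand{\matM}{\mathbb M}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Fractional-Power Stability Margins for Projection Neural Networks\\ with an Arbitrarily Varying Diagonal Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study projection neural networks on boxes with a diagonal metric whose entries lie in $[1/L,L]$ and otherwise vary freely. The operator is the gradient of a strongly convex function with condition number $\kappa>1$, plus a perturbation whose Lipschitz constant is $\eps$ times the modulus of convexity. A rotating metric can destroy convergence when $\eps$ has order $1/L$, for every $\kappa$. We prove that for diagonal metrics the dimension-free margin lies between two fractional powers of $L$ that depend on $\kappa$. Put $\gamma(\kappa)=2-\pi/(2\arctan\sqrt\kappa)$, which increases from $0$ to $1$. If $\eps\le c_\kappa L^{-\gamma(6\kappa-5)}$, the flow and the scaled projection iteration converge globally and exponentially on explicit step-size windows. No integrability, continuity or variation bound is imposed on the metric. Conversely, for every positive $\gamma'<\gamma(\kappa)$ and all large $L$, a linear operator with $\eps=O(L^{-\gamma'})$ and a smooth diagonal metric produce a periodic orbit in some finite dimension. This locates the critical exponent up to a factor of six in $\kappa-1$. Its exact value remains open.
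\end{abstract}

\noindent{\bf Keywords:} projection neural networks; variational inequalities; diagonal metric; stability margin; fractional Hardy inequality; periodic orbits

\medskip
\noindent{\bf AMS subject classification:} 26D10, 37C27, 37N40, 47H05, 49J40

\section{Introduction}

The variational inequality $\mathrm{VI}(F,\setS)$ asks for a point $\bar x$ of a closed convex set $\setS\subset\R^n$ with $\inner{F(\bar x)}{x-\bar x}\ge0$ for all $x\in\setS$. A projection neural network with a state-dependent metric seeks it by following
\begin{equation}\label{eq:general}
\dot x=\lambda\bigl(P_{\setS,\matM(x)^{-1}}(x-\alpha\matM(x)F(x))-x\bigr).
\end{equation}
Here $\lambda,\alpha>0$, the symmetric matrix $\matM(x)$ has spectrum in $[1/L,L]$, and $P_{\setS,Q}$ is the projection in the inner product defined by $Q$.

Global convergence results for strongly monotone $F$ usually restrict how the metric moves. Mijajlovi\'c and Ja\'cimovi\'c treat inverse metrics that are Hessians or multiples of the identity \cite{MJ}. Combettes and V\~u assume summable variation in discrete time \cite{CV}. Alshahrani proves global convergence of \eqref{eq:general} on compact sets when the Lipschitz constant of $\matM$ is small, and constructs periodic orbits from a metric with a rotating eigenframe \cite{Al}. That paper leaves open structured metrics, abruptly changing metrics and the discrete counterpart of the flow.

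These three questions meet in the case of a diagonal metric on a box. The projection is then a coordinatewise clip, which is one reason diagonal scalings are used in practice \cite{BZZ}. If $F$ is the gradient of a strongly convex function, that function decreases along the flow however the metric moves. We ask how far $F$ may be from a gradient before this freedom is lost.

Write $F=\nabla f+N$, where $f$ is $1$-strongly convex, $\nabla f$ is $\kappa$-Lipschitz and $N$ is $\eps$-Lipschitz with $N(\bar x)=0$. For full matrices the answer is elementary. On $\setS=\R^n$, Cauchy--Schwarz shows that $f$ decreases when $\eps<1/(L+1)$. The construction of \cite{Al}, with its constants adjusted, shows that the order $1/L$ cannot be improved.

\begin{example}[A rotating metric]\label{ex:rot}
Let $L>1$, $\eps=2L/(L^2-1)$ and $F(x)=x+\eps Jx$, where $J$ rotates $\R^2$ through $\pi/2$. The matrix
\[
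B=\frac1{\sqrt{1+\eps^2}}\begin{pmatrix}\eps&-1\\-1&\eps+2/\eps\end{pmatrix}
\]
has eigenvalues $L^{\pm1}$, and $BF(e_1)$ is orthogonal to $e_1$. If $\matM$ is obtained on the unit circle by rotating $B$ with the polar angle, that circle is a periodic orbit.
\end{example}

The condition number $\kappa$ plays no role in this example. For diagonal metrics it controls the power of $L$, through the function
\begin{equation}\label{eq:gamma}
\gamma(\kappa):=2-\frac{\pi}{2\arctan\sqrt\kappa},\qquad\kappa>1 .
\end{equation}
This function increases from $0$ to $1$, and $\gamma(3)=1/2$.

A varying diagonal metric can be viewed as a schedule of coordinate updates. The classical criterion for arbitrary schedules, due to Chazan and Miranker, is generalized diagonal dominance \cite{CM}. Bounds on $\kappa$ and $\eps$ do not imply it in high dimension. Sharp estimates for cyclic relaxation of symmetric systems rest on triangular truncation \cite{Os}. Among recent works, \cite{AGL} studies coordinate descent under a small linear perturbation, and \cite{Gh} studies best-response flows with unequal speeds whose ratios stay fixed. We know of no earlier dimension-free estimate of the margin for arbitrary diagonal schedules that improves on the order $1/L$.

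\paragraph{Contributions.}
\begin{itemize}
\item On a box, $\eps\le c_\kappa L^{-\gamma(6\kappa-5)}$ implies global exponential convergence for every diagonal metric with entries in $[1/L,L]$. This holds for the flow and for the iteration, on explicit step-size windows, with constants independent of the dimension (Theorem~\ref{thm:stable}). For each fixed $\kappa$ the margin exceeds that of Example~\ref{ex:rot} by a power of $L$.
\item For each $\kappa>1$, $0<\gamma'<\gamma(\kappa)$ and large $L$, a linear operator with $\eps=O(L^{-\gamma'})$ and a smooth diagonal metric have a periodic orbit, in a dimension depending on $L$ (Theorem~\ref{thm:orbit}). The margin therefore decays polynomially however close $\kappa$ is to $1$.
\item The two exponents have the same order as $\kappa\downarrow1$, and their distances from $1$ have the same order as $\kappa\to\infty$ (Corollary~\ref{cor:margin}). We do not prove that the margin has the exact exponent $\gamma(\kappa)$.
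\end{itemize}

The convergence proof never differentiates the metric. If little energy is dissipated, each coordinate $x_i$ can move only while $F_i(x)$ is small. A fractional Hardy inequality shows that two such functions of time cannot be well aligned in $H^s$ for $s>1/2$. Strong convexity forces them to be aligned. The resulting $H^s$ bound controls the work done by $N$.

Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:ineq} proves the fractional estimate, and Section~\ref{sec:stab} derives convergence from it. Section~\ref{sec:orbit} constructs the periodic orbits. Section~\ref{sec:limits} records what remains open.

\section{Formulation and Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_2$ for the norm of $L^2(\R)$.

\subsection*{Standing assumptions}

\begin{assumption}[Box]\label{ass:box}
The set $\setS$ is a product of nonempty closed intervals, possibly unbounded.
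\end{assumption}

\begin{assumption}[Perturbed gradient]\label{ass:F}
On $\R^n$ one has $F=\nabla f+N$, where $f$ is $\mu$-strongly convex, $\nabla f$ is $\kappa\mu$-Lipschitz and $N$ is $\eps\mu$-Lipschitz. Here $\mu>0$, $\kappa>1$ and $0\le\eps<1$.
\end{assumption}

\begin{assumption}[Diagonal metric]\label{ass:M}
Every value of the metric is a diagonal matrix with diagonal entries in $[1/L,L]$, where $L\ge1$.
\end{assumption}

Since $F$ is strongly monotone and continuous, $\mathrm{VI}(F,\setS)$ has a unique solution $\bar x$. We measure the error by
\begin{equation}\label{eq:V}
V(x):=f(x)-f(\bar x)+\inner{N(\bar x)}{x-\bar x}\ \ge\ \inner{F(\bar x)}{x-\bar x}+\frac\mu2\|x-\bar x\|^2 .
\end{equation}

\subsection*{The flow and the iteration}

Projection onto a box in a diagonal metric equals the Euclidean projection $P_\setS$. We therefore consider
\begin{align}
\dot x&=\lambda\bigl(P_\setS(x-\alpha M(t)F(x))-x\bigr),\label{eq:flow}\\
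x^{k+1}&=P_\setS\bigl(x^k-\alpha M_kF(x^k)\bigr),\qquad x^0\in\setS.\label{eq:iter}
\end{align}
A trajectory is a locally absolutely continuous $x:[0,\infty)\to\setS$ satisfying \eqref{eq:flow} almost everywhere. It is automatically locally Lipschitz. The matrices may be chosen by any rule, and $M(t)=\matM(x(t))$ gives \eqref{eq:general}.

In the proofs of Sections~\ref{sec:ineq} and~\ref{sec:stab} we translate $\bar x$ to the origin, move the constant $N(\bar x)$ into $\nabla f$, and replace $(F,\alpha)$ by $(F/\mu,\alpha\mu)$. Thus
\begin{equation}\label{eq:norm}
\bar x=0,\qquad N(0)=0,\qquad\mu=1,\qquad V=f-f(0).
\end{equation}

\subsection*{Fractional seminorms}

For functions on $\R$ put $\Delta_hx=x(\cdot+h)-x$, and for $0<s<1$ put
\[
[x,g]_s:=\int_0^\infty\!\!\int_\R\inner{\Delta_hx}{\Delta_hg}\,dt\,\frac{dh}{h^{1+2s}},\qquad[x]_s^2:=[x,x]_s .
\]
By Plancherel's theorem, $[x]_s^2$ is a constant multiple of $\int|\xi|^{2s}\|\hat x(\xi)\|^2d\xi$.

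\section{A fractional estimate along paths}\label{sec:ineq}

Fix $1/2<s<1$ and omit the subscript $s$ from the seminorms. Put
\[
\beta:=s-\tfrac12,\qquad
b_s:=\frac{2^{1-2s}}{\sqrt\pi}\,\Gamma(1-s)\Gamma(s+\tfrac12)-1,\qquad
q_s:=\frac{4-4^s}{b_s}.
\]
We use the following inequality of Loss and Sloane \cite[Theorem~2.1]{LS}. Its constant is the half-line constant of Bogdan and Dyda \cite{BD}.

\begin{lemma}[Fractional Hardy inequality]\label{lem:hardy}
For every bounded open interval $I$ and every $w\in C_c^\infty(I)$,
\[
\frac12\iint_{I\times I}\frac{|w(t)-w(t')|^2}{|t-t'|^{1+2s}}\,dt\,dt'\ \ge\ \frac{b_s}{2s}\int_I\frac{w(t)^2}{\operatorname{dist}(t,\partial I)^{2s}}\,dt .
\]
\end{lemma}

By approximation in $H^1_0(I)$, the inequality holds for Lipschitz $w$ vanishing at both endpoints. We first bound the constant $q_s$.

\begin{lemma}[Size of the constant]\label{lem:const}
One has $0<q_s\le6\tan^2(\pi s)$.
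\end{lemma}

\begin{proof}
Write $\zeta=\pi^2/6$. The duplication and product formulas for $\Gamma$ give
\[
1+b_s=\frac{\Gamma(1+\beta)\Gamma(1-2\beta)}{\Gamma(1-\beta)}=\prod_{j\ge1}\Bigl(1+\frac{2\beta^2}{(j+\beta)(j-2\beta)}\Bigr),
\]
and hence
\[
b_s\ge\frac{2\beta^2}{1-2\beta}\Bigl(\frac1{1+\beta}+(\zeta-1)(1-2\beta)\Bigr).
\]
The function $(4-4^s)/(1-2\beta)=4\ln2\int_0^12^{-(1-2\beta)t}dt$ is convex in $\beta$. It equals $2$ at $\beta=0$ and $4\ln2<3$ at $\beta=1/2$, so it is at most $2(1+\beta)$. The partial fraction expansion of the tangent gives $\tan\pi\beta\le\pi\beta/(1-4\beta^2)$. Since $(1+\beta)(1+3\beta)\le(1+2\beta)^2$,
\[
(4-4^s)\tan^2\pi\beta\le\frac{12\,\zeta\beta^2}{(1-2\beta)(1+3\beta)} .
\]
As $\tan^2\pi s=\cot^2\pi\beta$, it remains to check that
\[
\zeta\le\frac{1+3\beta}{1+\beta}+(\zeta-1)(1-2\beta)(1+3\beta).
\]
The right-hand side is concave on $[0,1/2]$, with endpoint values $\zeta$ and $5/3>\zeta$.
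\end{proof}

The next lemma is the main estimate. Up to the error $E$, it bounds the cotangent of the angle between $x$ and $g$ by a constant arbitrarily close to $\sqrt{q_s}$. Its proof uses truncation at geometric levels, a device due to Maz'ya \cite{Ma}.

\begin{lemma}[Angle estimate]\label{lem:angle}
Let $q>q_s$ and $\theta_0>0$. There is $C=C(s,q,\theta_0)$ with the following property. If $x,g:\R\to\R$ are Lipschitz, each equals a single constant outside a compact set, and $|\theta|\le\theta_0$, then
\begin{equation}\label{eq:angle}
[x,g]\le\sqrt q\,[x]\bigl([g-\theta x]^2+CE\bigr)^{1/2}+CE,
\qquad E:=\int_\R\bigl(|g\dot x|+\dot x^2+\dot g^2\bigr)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $g$ has compact support. Indeed, multiply $g$ by $\chi(\cdot/T)$, where $\chi$ is a smooth cutoff equal to $1$ near the origin. As $T\to\infty$, all terms of \eqref{eq:angle} converge, because $[\chi(\cdot/T)]^2=T^{1-2s}[\chi]^2$ and the derivative of $\chi(\cdot/T)$ tends to zero in $L^2$.

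Choose $R>e^2$ with $q(1-2/\ln R)\ge q_s$. Where $g(t)\ne0$ put
\[
\rho(t):=\operatorname{dist}\bigl(t,\{t':|g(t')|\le|g(t)|/R\}\bigr),
\qquad
\mathcal H:=\int_{g\ne0}g^2\rho^{-2s}\,dt .
\]

\emph{Step 1. The pairing is controlled by $\mathcal H$.}
Lags $h<1$ contribute at most $C\|\dot x\|_2\|\dot g\|_2$ to $[x,g]$. For $h\ge1$ write
\[
\int\Delta_hx\,\Delta_hg\,dt=-\int g\,D_hx\,dt,\qquad D_hx(t):=x(t+h)-2x(t)+x(t-h).
\]
If $h\le\rho(t)$, then $|g(t)D_hx(t)|\le R\int_{t-h}^{t+h}|g\dot x|$. These pairs $(t,h)$ contribute at most $2RE\int_1^\infty h^{-2s}dh$. On the pairs with $h>\rho(t)$ we use Cauchy--Schwarz. The identity $\|D_hx\|_2^2=4\|\Delta_hx\|_2^2-\|\Delta_{2h}x\|_2^2$ gives $\int_0^\infty\|D_hx\|_2^2h^{-1-2s}dh=(4-4^s)[x]^2$. Therefore
\begin{equation}\label{eq:step1}
[x,g]\le\Bigl(\frac{4-4^s}{2s}\,\mathcal H\Bigr)^{1/2}[x]+CE .
\end{equation}

\emph{Step 2. The quantity $\mathcal H$ is controlled by $y:=g-\theta x$.}
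For $\ell>0$ let
\[
w_\ell:=\min\{\max\{|g|,\ell\},R\ell\}-\ell .
\]
Apply Lemma~\ref{lem:hardy} to $w_\ell$ on each component of $\{|g|>\ell\}$, add the results, and integrate against $d\ell/\ell$. If $|g(t)|/R\le\ell<|g(t)|$, then $w_\ell(t)=|g(t)|-\ell$, and $t$ lies within $\rho(t)$ of the boundary of its component. Moreover
\[
\int_{|g|/R}^{|g|}(|g|-\ell)^2\,\frac{d\ell}\ell\ge(\ln R-2)g^2 .
\]
Two points $t<t'$ lie in one component exactly when $\ell<m:=\min_{[t,t']}|g|$. With $\Delta$ denoting the increment from $t$ to $t'$, we obtain
\begin{equation}\label{eq:layers}
\frac{b_s}{2s}(\ln R-2)\,\mathcal H\le\iint_{t<t'}\Bigl(\int_0^m|\Delta w_\ell|^2\,\frac{d\ell}\ell\Bigr)\frac{dt\,dt'}{(t'-t)^{1+2s}} .
\end{equation}
For $\ell<m$ one has $|\Delta w_\ell|\le\min\{|\Delta g|,Rm\}$. Fubini's theorem gives $\int_0^\infty|\Delta w_\ell|\,d\ell/\ell\le|\Delta g|\ln R$. The inner integral in \eqref{eq:layers} is thus at most $Z\ln R$, where
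\[
Z:=|\Delta g|\min\{|\Delta g|,Rm\}.
\]
From $|\Delta g|\le|\Delta y|+\theta_0|\Delta x|$ we get $Z\le|\Delta y|\sqrt Z+\theta_0Rm|\Delta x|$, and so
\[
Z\le|\Delta y|^2+2\theta_0R\int_t^{t'}|g\dot x| .
\]
Use this when $t'-t\ge1$, and use $Z\le|\Delta g|^2$ otherwise. Then \eqref{eq:layers} becomes
\[
\frac{b_s}{2s}\Bigl(1-\frac2{\ln R}\Bigr)\mathcal H\le[y]^2+CE .
\]
Substitution in \eqref{eq:step1} proves \eqref{eq:angle}.
\end{proof}

We now apply the lemma to every coordinate of a closed path.

\begin{proposition}[Work of the perturbation]\label{prop:work}
Let $\kappa>1$ and $\gamma_+:=\gamma(6\kappa-5)$. There are $\eps_0,C>0$, depending only on $\kappa$, with the following property. Under Assumption~\ref{ass:F} with $\eps\le\eps_0$ and the normalization \eqref{eq:norm}, every compactly supported Lipschitz path $x:\R\to\R^n$ satisfies
\begin{equation}\label{eq:work}
\Bigl|\int_\R\inner{N(x)}{\dot x}\,dt\Bigr|\le C\eps\,\|x\|_2^{\gamma_+}\,\mathcal E^{1-\gamma_+/2},
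\qquad
\mathcal E:=\int_\R\Bigl(\sum_i|F_i(x)\dot x_i|+\|\dot x\|^2\Bigr)dt .
\end{equation}
\end{proposition}

\begin{proof}
Take $s=\frac2\pi\arctan\sqrt{6\kappa-5}$, so that $\gamma_+=2-1/s$. Lemma~\ref{lem:const} gives
\[
q_s\le6\tan^2\pi s=\frac{4(\kappa-5/6)}{(\kappa-1)^2}<\frac{4\kappa}{(\kappa-1)^2}.
\]
Put $a=(\kappa+1)/2$ and $b=(\kappa-1)/2+\eps_0$. We can choose $q>q_s$ and $0<\eps_0\le1/4$ so that
\[
\vartheta^2:=\frac{q\,b^2}{a^2-b^2}<1 .
\]
The map $\nabla f-aI$ is $(\kappa-1)/2$-Lipschitz, so $g:=F(x)$ satisfies $[g-ax]\le b[x]$. Assume $x\not\equiv0$ and put $\theta:=[x,g]/[x]^2$. Then $|\theta-a|\le b$, whence $1/2\le\theta\le\kappa+1$, and
\[
[g-\theta x]^2\le\bigl(b^2-(a-\theta)^2\bigr)[x]^2\le\frac{\theta^2b^2}{a^2-b^2}[x]^2 .
\]
Apply \eqref{eq:angle} to each pair $(x_i,g_i)$ and sum, using Cauchy--Schwarz and $\|\dot g\|\le(\kappa+1)\|\dot x\|$. This yields
\[
\theta[x]^2\le\vartheta\theta[x]^2+C[x]\sqrt{\mathcal E}+C\mathcal E ,
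\]
and therefore $[x]_s^2\le C\mathcal E$. Finally, Plancherel's theorem, the Lipschitz bound on $N$ and H\"older's inequality in the frequency variable give
\[
\Bigl|\int\inner{N(x)}{\dot x}\,dt\Bigr|\le C[N(x)]_{1/2}[x]_{1/2}\le C\eps[x]_{1/2}^2\le C\eps\,\|x\|_2^{2-1/s}[x]_s^{1/s}.\qedhere
\]
\end{proof}

\section{Stability analysis}\label{sec:stab}

The flow and the iteration enter the argument only through three integral inequalities.

\begin{lemma}[Energy balance]\label{lem:balance}
For each $\kappa>1$ there is $c_\kappa\in(0,1/4]$ with the following property. Let Assumptions~\ref{ass:box} and~\ref{ass:F} and the normalization \eqref{eq:norm} hold, with $L\ge1$ and $\eps\le c_\kappa L^{-\gamma_+}$. Suppose a Lipschitz path $x:[0,T]\to\setS$ and a number $W\ge0$ satisfy
\begin{equation}\label{eq:three}
\int_0^T\Bigl(\sum_i|F_i(x)\dot x_i|+\|\dot x\|^2\Bigr)\le3W,\qquad
\int_0^T\|x\|^2\le10L^2W,\qquad
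\int_0^T\inner{F(x)}{\dot x}\le-\frac W2 .
\end{equation}
Then $V(x(T))+W/2\le2V(x(0))$.
\end{lemma}

\begin{proof}
Put $\Sigma:=W/2+V(x(0))+V(x(T))$. Join $0$ to $x(0)$ and $x(T)$ to $0$ by segments traversed in unit time, and extend the path by zero. On a box the variational inequality holds coordinatewise, so $F_i(0)z_i\ge0$ for all $z\in\setS$. Hence, by \eqref{eq:V},
\[
\int_0^1\sum_i|F_i(tz)z_i|\,dt\le\inner{F(0)}z+\frac{\kappa+1}2\|z\|^2\le(\kappa+1)V(z).
\]
The extended path thus has $\mathcal E\le C\Sigma$ and $\|x\|_2^2\le CL^2\Sigma$. The work of $N$ on the segment from $0$ to $z$ is at most $\eps V(z)$ in absolute value. Proposition~\ref{prop:work} now gives
\[
\Bigl|\int_0^T\inner{N(x)}{\dot x}\Bigr|\le C\eps L^{\gamma_+}\Sigma\le\frac\Sigma3
\]
when $c_\kappa$ is small. Since $\nabla V=F-N$, we obtain $V(x(T))-V(x(0))+W/2\le\Sigma/3$. This rearranges to the claim.
\end{proof}

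\begin{theorem}[Global convergence for every diagonal metric]\label{thm:stable}
Let Assumptions~\ref{ass:box}--\ref{ass:M} hold, and suppose that
\[
\eps\le c_\kappa L^{-\gamma(6\kappa-5)},
\]
where $c_\kappa>0$ is the constant of Lemma~\ref{lem:balance}, which depends only on $\kappa$.
\begin{enumerate}
\item If $0<\alpha\le L/\mu$, every trajectory of \eqref{eq:flow} satisfies
\[
\frac\mu2\|x(t)-\bar x\|^2\le V(x(t))\le4\exp\Bigl(-\frac{\lambda\alpha\mu}{50L}\,t\Bigr)V(x(0)).
\]
\item If $0<\alpha\le1/((\kappa+1)\mu L)$, every sequence \eqref{eq:iter} satisfies
\[
\frac\mu2\|x^k-\bar x\|^2\le V(x^k)\le4\exp\Bigl(-\frac{\alpha\mu}{50L}\,k\Bigr)V(x^0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Adopt \eqref{eq:norm}. For $x\in\setS$ let $r(x):=x-P_\setS(x-F(x))$. The point $x-r(x)$ maximizes $\inner{F(x)}{x-z}-\frac12\|x-z\|^2$ over $z\in\setS$. Together with strong convexity this gives
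\[
V(x)\le\inner{F(x)}x-\tfrac12\|x\|^2+\eps\|x\|^2\le\inner{F(x)}{r(x)}+2\eps V(x),
\]
so $V\le2\inner Fr$. For an admissible matrix $M$ put
\[
v:=\frac{P_\setS(x-\alpha MF(x))-x}{\alpha L}.
\]
Then $F_iv_i\le0$ and $\alpha L|v_i|=\min\{\alpha M_{ii}|F_i|,\ell_i\}$, where $\ell_i\in[0,\infty]$ is the distance available to $x_i$ in the direction $-F_i$. Similarly $|r_i|=\min\{|F_i|,\ell_i\}$. In both parts $\alpha\le L$, so $L^{-2}|r_i|\le|v_i|\le|F_i|$. Consequently
\begin{equation}\label{eq:pointwise}
-\inner{F(x)}v=\sum_i|F_i(x)v_i|\ge\max\Bigl\{\|v\|^2,\ \frac{V(x)}{2L^2}\Bigr\}.
\end{equation}

(i) Multiply the time variable by $\lambda\alpha L$, so that $\dot x=v$. By \eqref{eq:pointwise}, the inequalities \eqref{eq:three} hold on every bounded interval with $W=-\int\inner Fv$. Write $V(t)$ for $V(x(t))$. Lemma~\ref{lem:balance} and \eqref{eq:pointwise} give
\[
V(t')\le2V(t)\quad(t'\ge t),\qquad\int_t^\infty V\le8L^2V(t).
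\]
Hence $T\,V(t+T)\le16L^2V(t)$, and $V$ is at least halved over every interval of length $32L^2$. It follows that $V(t)\le4\cdot2^{-t/(32L^2)}V(0)$, which implies (i).

(ii) Put $\tau:=\alpha L\le1/(\kappa+1)$ and interpolate the iterates linearly with time step $\tau$. The velocity $v^k$ on step $k$ is the vector $v$ at $(x^k,M_k)$. Let $W_k:=-\tau\inner{F(x^k)}{v^k}$. On that step, \eqref{eq:pointwise} gives $\int\|\dot x\|^2\le W_k$ and
\begin{align*}
\int\sum_i\bigl|(F_i(x)-F_i(x^k))\dot x_i\bigr|&\le\tfrac12(\kappa+1)\tau^2\|v^k\|^2\le\tfrac12W_k,\\
\int\|x\|^2&\le4\tau V(x^k)+2\tau^3\|v^k\|^2\le10L^2W_k .
\end{align*}
So \eqref{eq:three} holds between any two iterates, with $W=\sum W_k$. As before, $V(x^j)\le2V(x^k)$ for $j\ge k$, and $\tau\sum_{j\ge k}V(x^j)\le8L^2V(x^k)$. Thus $V$ is at least halved every $\lfloor32L^2/\tau\rfloor$ steps, which implies (ii).
\end{proof}

For instance, when $\kappa\le4/3$ the theorem tolerates $\eps$ of order $L^{-1/2}$. Example~\ref{ex:rot} shows that this is false for full matrices.

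\section{A diagonal metric with a periodic orbit}\label{sec:orbit}

\begin{theorem}[Periodic orbits]\label{thm:orbit}
Let $\kappa>1$ and $0<\gamma'<\gamma(\kappa)$. There are $C$ and $L_0$ such that for every $L\ge L_0$ one can find a dimension $n$ and
\begin{enumerate}
\item a symmetric matrix $A$ with spectrum in $[1,\kappa]$,
\item a skew-symmetric matrix $N$ with $\|N\|\le CL^{-\gamma'}$,
\item a $C^\infty$ diagonal metric $\matM$ on $\R^n$ with diagonal entries in $[1/L,L]$,
\end{enumerate}
for which \eqref{eq:general}, with $\setS=\R^n$ and $F(x)=(A+N)x$, has a nonconstant periodic orbit for all $\lambda,\alpha>0$.
\end{theorem}

We build two scalar periodic solutions of equations $\dot x=-d(t)g$ with $d>0$. At each frequency, a nearly Hermitian matrix will map the Fourier coefficients of the two states to those of the two forces. The coordinates of the orbit are time translates of these two solutions.

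\begin{proof}
Put $s=1/(2-\gamma')$ and $\beta=s-1/2$. The hypothesis on $\gamma'$ means that $0<\beta<1/2$ and $\tan(\pi s/2)<\sqrt\kappa$. Let $r>0$ be small and put $\delta:=r^{2\beta}$. The constants $c,C$ depend only on $\kappa$ and $\gamma'$.

All states and forces below are real and antiperiodic, meaning that $w(t+\pi)=-w(t)$. They have only odd harmonics, with $\hat w(k)=\pi^{-1}\int_0^\pi we^{-ikt}dt$. We state estimates for odd $k>0$ and extend definitions to $k<0$ by conjugation. We write $\mathcal Iw$ for the antiperiodic primitive of $w$.

\medskip\noindent\emph{Step 1. A singular pair without dissipation.}
Let $u(t)=t^{\beta-1}(1-t)$ on $(0,1)$, let $u=0$ elsewhere, and put $U(\xi)=\int ue^{-i\xi t}dt$. Since $u=t_+^{\beta-1}(1-|t|)_+$, the function $U$ is the convolution of
\[
\Gamma(\beta)|\xi|^{-\beta}e^{-i\pi\beta\operatorname{sgn}(\xi)/2}
\]
with the nonnegative Fej\'er kernel. Therefore
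\[
U(k)=|U(k)|e^{-i\vartheta_k},\qquad|\vartheta_k|\le\pi\beta/2,\qquad0<|U(k)|\le Ck^{-\beta}.
\]
Define continuous antiperiodic functions $p,q$ by $q(0)=0$ and
\begin{equation}\label{eq:pq}
\dot p(t)=u(t)+u(\tfrac\pi2-t),\qquad
\dot q(t)=\sqrt\kappa\,\bigl(u(t-\tfrac\pi2)-u(\pi-t)\bigr),\qquad0<t<\pi .
\end{equation}
Then $q=0$ on $[0,\pi/2]$, and $p$ is constant on $[\pi/2,\pi]$. For odd $k$,
\[
i\pi k\,\hat p(k)=U(k)+e^{-ik\pi/2}\,\overline{U(k)},\qquad
i\pi k\,\hat q(k)=\sqrt\kappa\,\bigl(e^{-ik\pi/2}U(k)+\overline{U(k)}\bigr).
\]
The ratio is real:
\[
a_k:=\frac{\hat q(k)}{\hat p(k)}=\sqrt\kappa\,\frac{\cos(k\pi/4+\vartheta_k)}{\cos(k\pi/4-\vartheta_k)}
\in\Bigl[\sqrt\kappa\cot\frac{\pi s}2,\ \sqrt\kappa\tan\frac{\pi s}2\Bigr]\subset(1,\kappa).
\]

\medskip\noindent\emph{Step 2. The first scalar solution.}
Fix a probability density $\eta\in C_c^\infty(0,1)$. Let $p_1,q_1$ be defined by \eqref{eq:pq} with $u$ replaced by its convolution with $r^{-1}\eta(\cdot/r)$. These functions are smooth, and $\dot p_1$ and $q_1$ have disjoint supports. Set
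\[
x_1:=p_1-\delta\,\mathcal Iq_1,\qquad g_1:=q_1-r\dot p_1 .
\]
Choose a smooth $\pi$-periodic $d_1$ with values in $[\delta,1/r]$, equal to $1/r$ on the support of $\dot p_1$ and to $\delta$ on the support of $q_1$. Then $\dot x_1=-d_1g_1$.

The convolution multiplies $U(k)$ by a factor that is $1+O(rk)$ and decays faster than any power of $rk$. With $e_k:=\hat g_1(k)-a_k\hat x_1(k)$, it follows that
\begin{equation}\label{eq:first}
|\hat x_1(1)|\ge c,\qquad|\hat x_1(k)|\le Ck^{-1-\beta},\qquad
|e_k|\le C\,\frac{rk^{-\beta}+\delta k^{-1}}{(1+rk)^5}.
\end{equation}

We may also assume that $g_1$ has only simple zeros. Indeed, if $g$ is $C^2$ and $z=z_1\cos t+z_2\sin t$, then $g+z$ has only simple zeros for almost every $(z_1,z_2)$, because a double zero at $t$ determines $(z_1,z_2)$ as a $C^1$ function of $t$. Replacing $(x_1,g_1)$ by $(x_1-\mathcal I(d_1z),g_1+z)$ preserves the differential equation. It also preserves \eqref{eq:first} when $z$ is small enough.

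\medskip\noindent\emph{Step 3. The second scalar solution.}
A small square wave will supply the missing forces $e_k$. Let $\omega$ be the convolution of $(1-|t|)_+^2$ with itself. It is nonnegative, of class $C^2$ and supported in $[-2,2]$. Its Fourier transform $16(\xi-\sin\xi)^2/\xi^6$ is comparable to $(1+|\xi|)^{-4}$. For a constant $B$, let $p_2$ be the antiperiodic function with
\[
\dot p_2(t)=Br^{\beta-1}\omega(t/r),\qquad|t|\le\pi/2 .
\]
Then $|\hat p_2(k)|\ge cBr^\beta k^{-1}(1+rk)^{-4}$. By \eqref{eq:first}, the numbers $c_k:=e_k/\hat p_2(k)$ satisfy
\[
|c_k|\le\frac CB\bigl(\min\{rk,1\}^{1-\beta}+r^\beta\bigr).
\]
Fix $B$, independently of $r$, so large that the Hermitian matrices
\[
H_k:=\begin{pmatrix}a_k&c_k\\\bar c_k&\sqrt\kappa\end{pmatrix}
\]
have their spectra in one compact subinterval of $(1,\kappa)$.

Let $w$ be the smooth function with $\hat w(k)=\bar c_k\hat x_1(k)$. Because $\beta<1/2$,
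\[
\sup|w|\le C\sum_{k\ge1}k^{-1-\beta}\bigl(\min\{rk,1\}^{1-\beta}+r^\beta\bigr)\le Cr^\beta .
\]
Also $\sup|p_2|\le Cr^\beta$. Take for $y$ a large constant multiple of $r^\beta\cos t$, perturbed by a small first harmonic as in Step~2. Then
\[
g_2:=\sqrt\kappa\,p_2+w-y
\]
has only simple zeros and satisfies $g_2\le-r^\beta$ on $[-2r,2r]$. Put
\[
x_2:=p_2-\delta\,\mathcal Ig_2,\qquad d_2:=\delta-\dot p_2/g_2,
\]
where the quotient is zero off the support of $\dot p_2$. Then $\dot x_2=-d_2g_2$ and $\delta\le d_2\le C/r$.

Write $X_k=(\hat x_1(k),\hat x_2(k))^\top$ and $G_k=(\hat g_1(k),\hat g_2(k))^\top$. By construction,
\[
G_k=H_k\bigl(\hat x_1(k),\hat p_2(k)\bigr)^\top,\qquad k\ge3 .
\]
For $k=1$, redefine $H_1$ by replacing $\bar c_1$ with $\bar c_1-\hat y(1)/\hat x_1(1)$, keeping it Hermitian. This changes $H_1$ by $O(r^\beta)$. The second row of the identity then holds exactly, and the first holds with an error $O(r^{2\beta})=O(\delta)$. Replacing $\hat p_2(k)$ by $\hat x_2(k)$ changes it by at most $\delta\|G_k\|$. For small $r$ we conclude that
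\begin{equation}\label{eq:match}
X_k\ne0,\qquad\|G_k-H_kX_k\|\le C\delta\|X_k\|\qquad\text{for all odd }k .
\end{equation}

\medskip\noindent\emph{Step 4. Reduction to finitely many harmonics.}
Fix $r$ and truncate the Fourier series of $x_i$ and $g_i$ at degree $K$. As $K\to\infty$, the truncations of $\dot x_i$ and $g_i$ converge in $C^1$. The two limits have the same zeros, all simple and finitely many per period. For large $K$, the truncation of $\dot x_i$ thus has one simple zero near each of them and no others.

Add to the truncation of $g_i$ an antiperiodic trigonometric polynomial that makes it vanish at these nearby points. By interpolation, the correction can be taken of degree independent of $K$ and tending to zero. The new quotient $-\dot x_i/g_i$ is then real analytic and converges uniformly to $d_i$. The correction affects a fixed finite set of harmonics, at which $X_k\ne0$.

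We may therefore assume that $x_i,g_i$ are trigonometric polynomials of degree at most $K$, that $\dot x_i=-d_ig_i$ with smooth $d_i$ taking values in $[\delta/2,C_1/r]$, and that \eqref{eq:match} holds for odd $|k|\le K$. Here $C_1$ is independent of $r$.

\medskip\noindent\emph{Step 5. The operator and the metric.}
Let $m=2K+1$ and $n=2m$. Let $X(t),G(t)\in\R^n$ have the coordinates $x_i(t+2\pi j/m)$ and $g_i(t+2\pi j/m)$, for $i=1,2$ and $0\le j<m$. Then $\dot X=-D(t)G$, where $D(t)$ is diagonal with diagonal entries in $[\delta/2,C_1/r]$.

Consider the block circulant matrix whose symbol at the frequency $|k|\le K$ is $\sqrt\kappa\,I$ for even $k$, and
\[
H_k+\frac{(G_k-H_kX_k)X_k^*}{\|X_k\|^2}\qquad\text{for odd }k .
\]
It is real and maps $X(t)$ to $G(t)$ for every $t$. Let $A$ and $N$ be its symmetric and skew parts. By \eqref{eq:match}, $\|N\|\le C\delta$, and the spectrum of $A$ lies in $[1,\kappa]$ when $r$ is small.

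Given a large $L$, choose $r$ by $L^2=2C_1/(r\delta)=2C_1r^{-2s}$. Then $\delta=r^{2s-1}\le CL^{-\gamma'}$, and a constant multiple $M(t)$ of $D(t)$ has diagonal entries in $[1/L,L]$. The first discrete Fourier coefficient of $X(t)$ is $X_1e^{it}\ne0$, so $X$ is a smoothly embedded closed curve. Define $\matM(X(t)):=M(t)$. Extend $\matM$ to a tubular neighbourhood by a smooth retraction, and interpolate to $I$ with a cutoff. This preserves diagonality and the bounds. After a constant rescaling of time, $X$ solves $\dot x=-\lambda\alpha\matM(x)(A+N)x$.
\end{proof}

For a given $\alpha$, the example also works on $[-1,1]^n$. Shrink the orbit and the argument of the metric together until the projection is inactive.

To combine the two theorems, let $\eps_*(\kappa,L)$ be the supremum of those $\eps<1$ for which Assumptions~\ref{ass:box}--\ref{ass:M} and $0<\alpha\le L/\mu$ force every trajectory of \eqref{eq:flow} to converge to $\bar x$, in every dimension.

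\begin{corollary}[The dimension-free margin]\label{cor:margin}
For every $\kappa>1$,
\[
0<\gamma(\kappa)\le\liminf_{L\to\infty}\frac{\ln(1/\eps_*(\kappa,L))}{\ln L}
\le\limsup_{L\to\infty}\frac{\ln(1/\eps_*(\kappa,L))}{\ln L}\le\gamma(6\kappa-5)<1 .
\]
Both limits are of order $\kappa-1$ as $\kappa\downarrow1$, and their distances from $1$ are of order $\kappa^{-1/2}$ as $\kappa\to\infty$.
\end{corollary}

\begin{proof}
The inequalities follow from Theorems~\ref{thm:stable} and~\ref{thm:orbit}. By \eqref{eq:gamma}, $\gamma(\kappa)\sim2(\kappa-1)/\pi$ as $\kappa\downarrow1$, and $1-\gamma(\kappa)\sim2/(\pi\sqrt\kappa)$ as $\kappa\to\infty$.
\end{proof}

\section{Limitations and Further Work}\label{sec:limits}

The two exponents in Corollary~\ref{cor:margin} do not coincide. We conjecture that both limits equal $\gamma(\kappa)$. The proof of Theorem~\ref{thm:stable} would give this if Lemma~\ref{lem:angle} held with $\tan^2\pi s$ in place of $q_s$. We have not proved that sharper inequality.

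The improvement over $1/L$ is asymptotic in $L$. The constant $c_\kappa$ is not optimized, and the proof makes it very small. The dimension in Theorem~\ref{thm:orbit} depends on $L$, so the margin in a fixed dimension may be larger.

Finally, the convergence proof uses the product structure of the box, which gives $F_i(x)\dot x_i\le0$ in each coordinate. On a general convex set the projection couples the coordinates and this sign condition can fail. The margin on other structured sets, such as the simplex, is not addressed here.

\end{document}
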